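# Newton-Raphson Iterations in Log-Linear Models: Uniform Ascent and Superlinear Convergence without a Maximizer

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper studies the Newton-Raphson method for a concave function whose supremum may not be attained. Our starting point is theorem 2.7 of the algorithmic supplement to Fienberg and Rinaldo (2012), a document that we call FRS.

That theorem considers a strictly concave $\mathcal C^3$ function, strongly concave on bounded sets, and a ball whose closure contains no maximizer. It provides a step size $\alpha\le 1$ and a number $\gamma>0$, both depending on the ball, such that a Newton step of size $\alpha$ from any point of the ball gains at least $\gamma$. The iterates can therefore be made to leave every ball. The intended application is the function
$$f(x)=-\mathbf 1^\top\exp(Bx),\tag{1}$$
whose maximizing sequences reveal the facial set of a contingency table (proposition 2.6 of FRS). The theorem does not say that the Newton sequence is maximizing, and it gives no rate. We obtain both, keeping the Newton direction and choosing only the step size.

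Let $\mathcal I$ be a set of $I$ cells and $A$ a real $I\times d$ design matrix of rank $d\ge1$, with column space $\mathcal M$. Let $n\ge0$ be the observed table, $t=A^\top n$, and $c\in\mathbb R^{\mathcal I}$ an offset. The Poisson log-likelihood is
$$\ell(\theta)=n^\top\mu-\mathbf 1^\top m,\qquad \mu=c+A\theta,\quad m=\exp(\mu).$$
The function (1) is the case $A=B$, $n=c=0$. We write $G=\sup\ell-\ell(\theta)$ for the optimality gap and $G_k$ for its value at the $k$-th iterate.

Our bounds involve a number $K\ge1$, defined in section 3. For an integer design, $K$ is at most the largest absolute $d\times d$ minor of $A$, whatever the table of counts. We also use
$$R=2+\|\mu^0\|_\infty+\log\big(2IK^2(1+G_0)\big),\tag{2}$$
where $\mu^0$ is the initial value of $\mu$. The results are as follows.

1. **General concave functions (section 2).** In the generality of theorem 2.7 of FRS, no line search guarantees a maximizing sequence. A step rule that also inspects the gradient does, and it needs only two derivatives.

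2. **Uniform ascent (section 3).** For log-linear models the ball can be removed. From every point of $\mathbb R^d$, a Newton step with ordinary step halving gains at least
$$\frac{\min\{1,G/d\}}{64\,dK^3}.$$

3. **The facial set (section 4).** After $O(dK^3G_0+d^3K^4R)$ steps, the facial set consists exactly of the cells whose fitted values exceed the Newton decrement.

4. **Superlinear convergence (section 5).** If the maximum likelihood estimate (MLE) does not exist, step sizes $\alpha\le1$ need at least $\log(1/\varepsilon)-O(1)$ steps to reach $G\le\varepsilon$. Exact line search can also be merely linear. In contrast, the *dyadic search* of Table 1 reaches $G\le\varepsilon$ in
$$O\big(dK^3G_0+d^4K^5R+d^2K^2\log\log(1/\varepsilon)\big)\tag{3}$$
steps, from every starting point and whether or not the MLE exists.

The implied constants in the upper bounds are absolute. For the function (1), the term $dK^3G_0$ can be omitted. The procedure does not need to know $K$ or the facial set.

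Table 1: Newton-Raphson with dyadic search. By concavity, $\alpha$ is found by repeatedly halving or doubling from 1.

```
Input: A, t, c and a starting point θ
repeat
    m  = exp(c + Aθ)
    p  = (Aᵀ diag(m) A)⁻¹ (t − Aᵀm)
    λ² = (t − Aᵀm)ᵀ p
    report {i : m_i > λ} as the current facial set
    if λ = 0, stop
    α  = a maximizer of ℓ(θ + αp) among the numbers 2^j, j an integer,
         that do not exceed max{1, log(1/λ)}
    θ  = θ + αp
end
```

### Relation to Earlier Work

When the MLE exists, the convergence of Newton-Raphson with step control is classical (Haberman, 1974). A bound of the shape (3), linear in the initial gap plus a double logarithm, holds for self-concordant functions (Nesterov and Nemirovskii, 1994). Log-linear likelihoods satisfy only the weaker conditions of Bach (2010) and Sun and Tran-Dinh (2019). The closest global result for unmodified Newton directions is the linear rate of Karimireddy et al. (2018). It requires the Hessians on a level set to be mutually comparable, which fails whenever the MLE does not exist.

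Other guarantees are obtained by changing the method. Cohen et al. (2017) and Allen-Zhu et al. (2017) optimize the quadratic model over a box, and Doikov (2023) regularizes the Hessian. Bürgisser et al. (2020) give an interior point method that covers unattained optima, with an iteration bound logarithmic in $1/\varepsilon$. The facial set can be computed by linear programming, as in FRS, and a recent preprint (arXiv:2612.15390) reports a strongly polynomial algorithm for linear programs. It can also be found by iterated least squares (Correia et al., 2026), or from the Fisher information along a sequence that is assumed to be maximizing (Eck and Geyer, 2021).

Our results concern the Newton-Raphson iteration itself. We know of no earlier bound for it that is uniform over tables, and of no earlier superlinear rate for it when the MLE does not exist. We do not claim a better worst-case running time than interior point methods, since $K$ can be exponential in $d$. All statements refer to exact arithmetic.

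## 2 General Concave Functions

In this section $f:\mathbb R^d\to\mathbb R$ is of class $\mathcal C^2$, with a Hessian that is negative definite everywhere. The iterates are $x_{k+1}=x_k+\alpha_kp_k$, where $g_k=\nabla f(x_k)$ and $p_k=-\nabla^2f(x_k)^{-1}g_k$.

By a *line search* we mean any deterministic rule that selects $\alpha_k\in(0,\infty)$ from the functions $\alpha\mapsto f(x_j+\alpha p_j)$, $j\le k$. We first show that no such rule suffices.

**Proposition 2.1.** *For every line search there is a $\mathcal C^\infty$ function on $\mathbb R^2$, with negative definite Hessian, for which the iterates started at the origin satisfy $\sup_kf(x_k)<\sup f$.*

*Proof.* Run the method on $f_0(y,z)=-e^{-y}-z^2/2$. All Newton directions equal $(1,0)$, so $x_k=(y_k,0)$ with $y_k$ strictly increasing. If the $y_k$ are bounded, $f_0$ is the required function. Assume then that $y_k\to\infty$, and let $f_1=f_0+z$. Put
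$$H_k=-\begin{pmatrix}e^{-y_k}&1\\1&2e^{y_k}\end{pmatrix},\qquad W_k=H_k-\nabla^2f_1(x_k).$$
The matrix $H_k$ is negative definite, $-H_k^{-1}\nabla f_1(x_k)=(1,0)$, and the upper left entry of $W_k$ is zero.

Let $\zeta:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,-2]$ and to 0 on $[-1,\infty)$. For $0<\epsilon_k\le1$, define
$$f(x)=f_1(x)+\tfrac12\sum_k\zeta\big(\epsilon_k\log\|x-x_k\|\big)\,(x-x_k)^\top W_k(x-x_k).$$
The $k$-th added term extends smoothly to $x_k$ and is supported within distance $e^{-1/\epsilon_k}$ of it. Its Hessian is $\zeta W_k+O(\epsilon_k\|W_k\|)$. For small enough $\epsilon_k$, the supports are disjoint, and on the $k$-th support $\nabla^2f$ is as close as we wish to the segment joining $\nabla^2f_1(x_k)$ and $H_k$. Hence $f$ is smooth with negative definite Hessian.

We have $f=f_0$ on the line $z=0$, and the Newton direction of $f$ at each $x_k$ is $(1,0)$. The line search therefore produces the same iterates for $f$, and $f(x_k)<0$. On the other hand, $f(y,1)=f_1(y,1)\to1/2$ as $y\to\infty$. ■

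The remedy comes from the familiar fact that the gradient keeps its direction along the continuous Newton path (see Deuflhard, 2004). We need to determine how much drift in that direction can be tolerated.

For each of the $2d$ signed coordinate vectors $b$, let $y_b=x_0+4r\nabla^2f(x_0)^{-1}b$. Starting from $r=1$, halve $r$ until
$$\|\nabla f(y_b)-g_0-4rb\|_1\le2r\quad\text{for all }b.$$
This ends because the left side is $o(r)$. Set $\sigma_0=1$ and $\sigma_{k+1}=(1-\alpha_k)\sigma_k$. Let $\alpha_k$ be the first of $1/2,1/4,\dots$ for which
$$f(x_{k+1})-f(x_k)\ge\tfrac14\alpha_kg_k^\top p_k\quad\text{and}\quad\|g_{k+1}-(1-\alpha_k)g_k\|_1\le r\alpha_k\sigma_k\sigma_{k+1}.\tag{4}$$

**Theorem 2.2.** *The rule (4) is well defined. For every starting point, $f(x_k)$ increases to $\sup f$, whether the supremum is attained, finite and unattained, or infinite.*

*Proof.* If $p$ is the Newton direction at $x$, then $\nabla f(x+\alpha p)=(1-\alpha)\nabla f(x)+o(\alpha)$, uniformly for $x$ in a compact set. On such a set $\nabla f(x)^\top p$ is also at least a fixed positive multiple of $\|p\|^2$. Both tests in (4) thus hold for all $\alpha$ below a positive threshold, which is uniform when $x_k$ stays in a compact set and $\sigma_k$ stays away from zero.

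Given $x$, choose $b$ with $b^\top x=-\|x\|_\infty$. The tangent plane at $y_b$ gives
$$f(x)\le C_0+g_0^\top x-2r\|x\|_\infty,\qquad C_0=\max_b\{f(y_b)-\nabla f(y_b)^\top y_b\}.$$
The second test in (4) says that $\|g_{k+1}/\sigma_{k+1}-g_k/\sigma_k\|_1\le r(\sigma_k-\sigma_{k+1})$. Summing, $\|g_k/\sigma_k-g_0\|_1\le r$ for all $k$. By concavity and $f(x_k)\ge f(x_0)$, for every $y$,
$$f(y)-f(x_k)\le g_k^\top(y-x_k)\le\sigma_k\big\{C_0-f(x_0)+(\|g_0\|_1+r)\|y\|_\infty-r\|x_k\|_\infty\big\}.$$

If $\sigma_k\to0$, then $\lim_kf(x_k)\ge f(y)$ for every $y$, as required. Otherwise $\sigma_k$ is bounded away from zero and $\alpha_k\to0$. By the first paragraph, no subsequence of $x_k$ is then bounded, and the last display gives $f(x_k)\to\infty$. ■

## 3 Uniform Ascent of the Log-Likelihood

For log-linear models, ordinary line searches do succeed, for a combinatorial reason.

An *elementary vector* of a subspace is a nonzero vector in it whose support is minimal. We always normalize it so that $\|v\|_\infty=1$, which leaves finitely many. Let $K\ge1$ be the least number such that each of the following is either zero or at least $1/K$ in absolute value:

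1. the sum of any subset of the coordinates of an elementary vector of $\mathcal M$ or of $\mathcal M^\perp$;
2. the number $n^\top v$, for any elementary vector $v$ of $\mathcal M$.

This is a variant of the circuit imbalance measure of linear programming (see Dadush et al., 2020). The appendix collects the facts we need, including the conformal decomposition of a vector into elementary ones.

### 3.1 Poisson Sampling

Fix $\theta$, let $p$ be the Newton direction, and put $u=Ap$. The vector $u\in\mathcal M$ is characterized by
$$\sum_im_iu_iv_i=(n-m)^\top v\qquad\text{for all }v\in\mathcal M.\tag{5}$$
The Newton decrement $\lambda\ge0$ is given by $\lambda^2=\sum_im_iu_i^2=(n-m)^\top u$. Moving $\mu$ to $\mu+w$, with $w\in\mathcal M$, changes $\ell$ by
$$\Gamma(w)=(n-m)^\top w-\sum_im_i\psi(w_i),\qquad\psi(x)=e^x-1-x.$$
The function $\psi(x)/x^2$ is increasing. Hence $\psi(x)\le3x^2/4$ for $x\le1$, and $\psi(x)\ge x^2/3$ for $x\ge-1$.

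For an elementary vector $v$ of $\mathcal M$, write $g(v)=(n-m)^\top v$ and $h(v)=\sum_im_iv_i^2$. Its nonzero coordinates are at least $1/K$ in absolute value. Together with (5) and the Cauchy-Schwarz inequality, this gives
$$|g(v)|\le\lambda\sqrt{h(v)},\qquad|m^\top v|\le Kh(v),\qquad\sum_{i\in\operatorname{supp}(v)}m_i\le K^2h(v).\tag{6}$$

The first lemma says that a long Newton direction forces a large decrement, however small the fitted values are. For $t=0$ it reduces to the known boundedness of weighted projections (Stewart, 1989; Todd, 1990).

**Lemma 3.1.** *We have $\|u\|_\infty\le K(d+2\lambda^2)$. If $t=0$, then $\|u\|_\infty\le dK$.*

*Proof.* Let $u=\sum_j\tau_jv^j$ be a conformal decomposition with at most $d$ terms. By (5) and conformality, $g(v^j)\ge\tau_jh(v^j)>0$. Also $\sum_j\tau_jg(v^j)=\lambda^2$.

Suppose that $\tau_j>K$. By (6), $|m^\top v^j|<g(v^j)$, so $0<n^\top v^j<2g(v^j)$. This is impossible when $t=0$. In general it implies $g(v^j)>1/(2K)$, and hence $\tau_j\le2K\tau_jg(v^j)$. Therefore $\|u\|_\infty\le\sum_j\tau_j\le dK+2K\lambda^2$. ■

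The second lemma bounds the gap by the decrement. The reduction to single elementary directions is a standard device in separable convex optimization (see Karzanov and McCormick, 1997).

**Lemma 3.2.** *If $\lambda^2<1/(6K^2)$, or if $t=0$, then $G\le4dK^2\lambda^2$.*

*Proof.* By convexity, $\psi(x+y)\ge\psi(x)+\psi(y)$ when $xy\ge0$. For a conformal decomposition $w=\sum_j\tau_jv^j$, it follows that $\Gamma(w)\le\sum_j\Gamma(\tau_jv^j)$. It is thus enough to prove $\Gamma(\tau v)\le4K^2\lambda^2$ for elementary $v$ and $\tau>0$. Write $g=g(v)$ and $h=h(v)$. We may assume $g>0$, since otherwise $\Gamma(\tau v)\le0$.

Suppose that $g\le h/2$. Since $\psi(\tau v_i)\ge v_i^2\psi(-\tau)$, we have $\Gamma(\tau v)\le g\tau-h\psi(-\tau)$. The right side is largest at $\tau=-\log(1-g/h)\le2g/h$. Hence $\Gamma(\tau v)\le2g^2/h\le2\lambda^2$.

Suppose instead that $g>h/2$. By (6), $h<4\lambda^2$ and $g<2\lambda^2$, so $|n^\top v|\le g+Kh<6K\lambda^2$. Under either hypothesis of the lemma, $n^\top v=0$. Then
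$$\Gamma(\tau v)=\sum_im_i(1-e^{\tau v_i})\le K^2h\le4K^2\lambda^2.\qquad■$$

By *step halving* we mean taking the first $\alpha$ among $1,1/2,1/4,\dots$ that gains at least $\alpha\lambda^2/4$. Set $\bar\alpha=1/(dK)$ if $t=0$, and $\bar\alpha=1/(K(d+2\lambda^2))$ otherwise.

**Theorem 3.3.** *Let $\alpha$ be $\bar\alpha$, or be chosen by step halving, by dyadic search, or as a maximizer of $\ell(\theta+\alpha p)$. Then, for every $\theta\in\mathbb R^d$,*
$$\ell(\theta+\alpha p)-\ell(\theta)\ge\frac{\min\{1,G/d\}}{64\,dK^3}.\tag{7}$$
*Consequently, for $0<\varepsilon<1$, we have $G_k\le\varepsilon$ whenever*
$$k\ge64\,dK^3G_0+64\,d^2K^3\log(d/\varepsilon)+2.$$
*If $t=0$, and in particular for the function (1), the gain is at least $G/(32d^2K^3)$.*

*Proof.* For $0<\alpha\le\bar\alpha$ we have $\alpha\le1$ and, by lemma 3.1, $\|\alpha u\|_\infty\le1$. Therefore
$$\Gamma(\alpha u)\ge\alpha\lambda^2-\tfrac34\alpha^2\lambda^2\ge\tfrac14\alpha\lambda^2.\tag{8}$$
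Step halving thus stops at some $\alpha>\bar\alpha/2$, and all four choices gain at least $\bar\alpha\lambda^2/8$. If $t=0$, lemma 3.2 gives the last claim, which implies (7).

In general, lemma 3.2 gives $\lambda^2\ge y$, where $y=\min\{1,G/d\}/(6K^2)\le1/6$. The gain is then at least
$$\frac{y}{8K(d+2y)}\ge\frac{3y}{32\,dK},$$
which is (7). While $G>d$, each step lowers $G$ by at least $1/(64dK^3)$. Afterwards, each step multiplies $G$ by at most $1-1/(64d^2K^3)$. ■

**Example 3.4.** For a totally unimodular design and any table of counts, $K=1$. This covers two-way independence with structural zeros, as well as the Poisson forms of the Bradley-Terry and Rasch models.

It also covers the doubly stochastic scaling of a nonnegative $N\times N$ matrix with positive permanent. Normalize the nonzero entries to lie in $[\nu/N,1/N]$. Take them as the cells, their logarithms as $c$, and a permutation matrix within the support as $n$. Then $d<2N$, $\sup\ell\le-N$ and $\ell(0)\ge-N\log(N/\nu)-N$. Starting at the origin, Newton-Raphson with step halving therefore reaches $G\le\varepsilon$ in $O(N^2\log(N/(\nu\varepsilon)))$ steps, even if no exact scaling exists. The method thus needs only polynomially many steps, with no trust region or regularization. ■

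Some power of $K$ is unavoidable in (7), as the next example shows.

**Example 3.5.** Let $\ell(\theta)=-e^{\theta_1}-e^{\theta_2}-e^{-M\theta_1}$ for an integer $M\ge2$, so that $K=M$. At $\theta=(3M^{-1}\log M,\,0)$ we have $G\ge1$ and $\lambda^2\le-\ell(\theta)<6$. The first coordinate of $p$ is at most $-1/2$. A step with $\alpha\ge12M^{-1}\log M$ makes the third fitted value at least $M^3>6$, and so lowers $\ell$. Since the gain is at most $\alpha\lambda^2$, no step size gains more than $72K^{-1}\log K$. ■

### 3.2 Product Multinomial Sampling

Suppose that the cells are partitioned into blocks with fixed positive totals, and that the span $\mathcal N$ of the block indicators lies in $\mathcal M$. Viewed as a function of $\mu$, the product multinomial log-likelihood $\ell^M$ is, up to a constant, the maximum of the Poisson log-likelihood over $\mu+\mathcal N$. We represent each iterate by the maximizing $\mu$, for which $m$ has the observed block totals.

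**Corollary 3.6.** *Theorem 3.3 also holds for Newton-Raphson applied directly to $\ell^M$ in a minimal parametrization, with the same $d$ and $K$.*

*Proof.* At the chosen representative the two gaps coincide, and $n-m$ is orthogonal to $\mathcal N$. The second order expansion of the change in $\ell^M$ along $v\in\mathcal M$ is
$$(n-m)^\top v-\tfrac12\min_{w\in\mathcal N}\sum_im_i(v_i+w_i)^2.$$
It is maximized by $u$. The two Newton directions therefore agree modulo $\mathcal N$, and the decrements are equal. The gain in $\ell^M$ at step size $\alpha$ is at least $\Gamma(\alpha u)$, so (8) and the rest of the proof apply. ■

## 4 Recovery of the Facial Set

We use the following standard facts (Haberman, 1974; Csiszár, 1975; Fienberg and Rinaldo, 2012). Let $P=\{x\ge0:A^\top x=t\}$. The facial set $\mathcal F$ is the union of the supports of the points of $P$, and the MLE exists if and only if $\mathcal F=\mathcal I$. There is a vector $v^*\in\mathcal M$ that is zero on $\mathcal F$ and positive elsewhere.

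The extended MLE $\hat m$ is the minimizer of $\sum_ix_i(\log x_i-1-c_i)$ over $P$. Its support is $\mathcal F$, and $\log\hat m_{\mathcal F}-c_{\mathcal F}$ lies in the coordinate projection $\mathcal M_{\mathcal F}$. Writing $\delta=\mu_{\mathcal F}-\log\hat m_{\mathcal F}\in\mathcal M_{\mathcal F}$, we obtain
$$G=E+s,\qquad E=\sum_{i\in\mathcal F}\hat m_i\psi(\delta_i),\qquad s=\sum_{i\notin\mathcal F}m_i.\tag{9}$$
Indeed, $\ell+E+s$ is constant because $A^\top\hat m=t$, and $E+s$ tends to zero if we take $\delta=0$ and move along $-v^*$.

With $R$ as in (2), set $\Lambda=3dKR$ and $D=e^\Lambda$. Then $\Lambda\ge8dK$, so $D\ge32d^2K^2$. Also $D\ge I$.

**Lemma 4.1.** *For every $i\in\mathcal F$, $|\log\hat m_i|\le\Lambda$.*

*Proof.* If $\log\hat m_i\ge\mu_i^0+2$, then (9) at the starting point gives $\hat m_i\le G_0$. In all cases, therefore, $\log\hat m_i\le R$.

For the lower bound we may assume $\hat m_i<1/(2K)$. We claim that some $x\in P$ has $x_i\ge1/K$. This is clear if $x_i$ is unbounded on $P$. Otherwise take a vertex $x$ with $x_i>0$, and extend its support to a set $S$ of $d$ independent rows of $A$. The vector $v\in\mathcal M$ that equals 1 at $i$ and 0 on the rest of $S$ has minimal support, and $\|v\|_\infty\ge1$. Hence $x_i=x^\top v=n^\top v\ge1/K$.

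A conformal decomposition of $x-\hat m\in\mathcal M^\perp$ has a term $\tau y$ with $\tau y_i\ge1/(2IK)$. The support of $y$ lies in $\mathcal F$ and has at most $d+1$ elements. If $y_j<0$, then $\hat m_j\ge\tau|y_j|\ge1/(2IK^2)$. Thus, in the identity
$$\sum_{j\in\mathcal F}y_j(\log\hat m_j-\mu_j^0)=0,$$
every term with $j\ne i$ is at most $2R$. Since $y_i\ge1/K$, we get $\log\hat m_i\ge-R-2dKR\ge-\Lambda$. ■

**Theorem 4.2.** *If $G\le D^{-4}$, then $\mathcal F=\{i:m_i>\lambda\}$. With any of the step rules of theorem 3.3, this holds at every iterate after $O(dK^3G_0+d^3K^4R)$ steps. If $t=0$, then $O(d^3K^4R)$ steps suffice.*

*Proof.* By (8), $\lambda^2\le4K(d+2\lambda^2)G$. Since $G\le1/(16K)$, it follows that $\lambda^2\le8dKG\le D^{-3}$. By (9) and lemma 4.1, $\psi(\delta_i)\le DG<1/3$ for $i\in\mathcal F$, so $|\delta_i|\le1$. Using also lemma 3.1, we have
$$\lambda^2\le8dKG,\quad\|u\|_\infty\le2dK,\quad\|\delta\|_\infty^2\le3DG,\quad\frac1{eD}\le m_i\le eD\ \ (i\in\mathcal F).\tag{10}$$
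In particular, $m_i>D^{-3/2}\ge\lambda$ on $\mathcal F$. For $i\notin\mathcal F$, lemma 3.2 gives $m_i\le G\le4dK^2\lambda^2\le\lambda$. The step counts follow from theorem 3.3. ■

**Remark.** By lemma 3.2, the condition $\lambda^2\le D^{-5}$ implies $G\le D^{-4}$. It is therefore a valid stopping test, and it remains valid if $D$ is computed from upper bounds on $K$ and $G_0$. For the function (1) on $\mathbb R^q$, started at the origin, we have $G_0\le I$. The procedure of section 2.2 of FRS, with step halving, thus finds the facial set in $O(q^3K^4\log(2IK))$ steps.

## 5 Superlinear Convergence to the Extended MLE

We first show that the step sizes allowed in theorem 2.7 of FRS cannot give more than a linear rate.

**Proposition 5.1.** *If the MLE does not exist, then $G_k\ge c_0\exp(-\sum_{j<k}\alpha_j)$ for any step sizes, where $c_0>0$ depends only on the problem and the starting point.*

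*Proof.* Since $n^\top v^*=0$, equation (5) says that $u$ has mean $-1$ under the weights $m_iv_i^*$. By Jensen's inequality, a step of size $\alpha$ multiplies $m^\top v^*$ by at least $e^{-\alpha}$. Finally, $G\ge s\ge m^\top v^*/\|v^*\|_\infty$. ■

Long steps are therefore necessary, but they create two difficulties. They magnify the error $\delta$ on the facial set, and they may revive a negligible cell whose increment $u_i$ is positive. The next lemma controls both effects for steps proportional to $\log(1/G)$. Write $E(\alpha)$, $s(\alpha)$ and $G(\alpha)$ for the quantities in (9) at $\theta+\alpha p$, and set
$$\kappa=\frac1{32d^2K^2}.$$

**Lemma 5.2.** *There is an absolute constant $C$ with the following property. If $L\ge Cd^2K^2R$ and $\theta$ is any point with $G\le e^{-L}$, then for $0\le\alpha\le\kappa L$,*
$$\big|E(\alpha)-(1-\alpha)^2E\big|+\big|s(\alpha)-e^{-\alpha}s\big|\le e^{-(1+\kappa)L}.$$

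*Proof.* Let $\eta=1/(4dK)$. We write $D^{O(1)}$ for a power of $D$ with an absolute exponent that does not depend on $C$. We have $\eta L\ge C\Lambda/12$ and $L\le D\eta L$. For large $C$, therefore, (10) holds, and each factor $L^3D^{O(1)}$ that occurs below is at most $\frac12e^{\eta L/8}$. Since $A^\top\hat m=t$, equation (5) can be written as
$$\sum_i\{m_i(1+u_i)-\hat m_i\}v_i=0\qquad\text{for all }v\in\mathcal M.\tag{11}$$

*Cells in the facial set.* Put $w=u_{\mathcal F}+\delta\in\mathcal M_{\mathcal F}$. By lemma A.2, it extends to $\tilde w\in\mathcal M$ with $\|\tilde w\|_\infty\le dK\|w\|_\infty$. For $i\in\mathcal F$, the expression in braces in (11) equals $m_i(w_i-\psi(-\delta_i))$. Taking $v=\tilde w$ and using (10),
$$\frac{\|w\|_\infty^2}{eD}\le\sum_{i\in\mathcal F}m_iw_i^2=\sum_{i\in\mathcal F}m_i\psi(-\delta_i)w_i-\sum_{i\notin\mathcal F}m_i(1+u_i)\tilde w_i\le D^{O(1)}G\|w\|_\infty.$$
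Hence $\|w\|_\infty\le D^{O(1)}e^{-L}$ and $\|u_{\mathcal F}\|_\infty\le D^{O(1)}e^{-L/2}$.

After the step, $\delta$ becomes $(1-\alpha)\delta+\alpha w$, whose coordinates are at most $LD^{O(1)}e^{-L/2}\le1$ in absolute value. Since $\psi(x)=x^2/2+O(|x|^3)$ on $[-1,1]$,
$$\big|E(\alpha)-(1-\alpha)^2E\big|\le L^3D^{O(1)}e^{-3L/2}.\tag{12}$$

*The largest cells outside the facial set.* Let $J=\{i\notin\mathcal F:\mu_i\ge-(1+\eta)L\}$. Since $s\le e^{-L}$, we have $|\mu_i+L|\le\eta L$ on $J$. We claim that some $b\in\mathcal M$ satisfies
$$b_{\mathcal F}=0,\qquad b_J=-\mathbf 1,\qquad\|b\|_\infty\le dK.$$
Let $y$ be an elementary vector of $\mathcal M^\perp$ supported in $\mathcal F\cup J$. It has at most $d+1$ nonzero coordinates, and $y^\top(\mu-\mu^0)=0$. As $|\mu_i|\le\Lambda+1$ on $\mathcal F$ and $\|\mu^0\|_\infty\le R$,
$$L\,\Big|\sum_{i\in J}y_i\Big|\le(d+1)(\eta L+2\Lambda)<\frac LK,$$
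provided $C>24$. By the definition of $K$, the sum is zero. Such vectors $y$ span the orthogonal complement of $\mathcal M_{\mathcal F\cup J}$. The vector that is 0 on $\mathcal F$ and $-1$ on $J$ therefore lies in $\mathcal M_{\mathcal F\cup J}$, and lemma A.2 proves the claim.

*All cells outside the facial set.* Let $\tilde u\in\mathcal M$ be the extension of $u_{\mathcal F}$ given by lemma A.2, so that $\|\tilde u\|_\infty\le D^{O(1)}e^{-L/2}$. The vector $v=\tilde u+b-u$ vanishes on $\mathcal F$. By (11), $\sum_{i\notin\mathcal F}m_i(1+u_i)v_i=0$. Consequently,
$$\sum_{i\notin\mathcal F}m_i(1+u_i)^2\le\sum_{i\notin\mathcal F}m_i(1+b_i+\tilde u_i)^2\le D^{O(1)}e^{-(1+\eta)L}.$$
In the last sum, the cells of $J$ contribute at most $s\|\tilde u\|_\infty^2$, and every other cell has $m_i\le e^{-(1+\eta)L}$.

By the mean value theorem, $|e^{\alpha u_i}-e^{-\alpha}|\le\alpha|1+u_i|e^{2dK\alpha}$, and here $2dK\alpha\le\eta L/4$. The Cauchy-Schwarz inequality now yields
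$$\big|s(\alpha)-e^{-\alpha}s\big|\le Le^{\eta L/4}\Big(s\sum_{i\notin\mathcal F}m_i(1+u_i)^2\Big)^{1/2}\le LD^{O(1)}e^{-(1+\eta/4)L}.\tag{13}$$
The bounds (12) and (13) add up to at most $e^{-(1+\eta/8)L}$, and $\eta/8\ge\kappa$. ■

Thus a unit step almost removes $E$, after which a long step almost removes $s$. Alternating ordinary and lengthened Newton steps is a known way to accelerate convergence to a finite singular root (Kelley and Suresh, 1983; Griewank, 1985). Here the optimum is at infinity and the steps must grow without bound. We show that the dyadic search produces the required alternation by itself.

**Theorem 5.3.** *There is an absolute constant $C$ such that the iterates of Table 1 satisfy*
$$G_{k+4}\le G_k^{\,1+1/(256d^2K^2)}\qquad\text{whenever}\qquad G_k\le\exp(-Cd^2K^2R).$$
*Consequently, for every design, table, offset and starting point, and for $0<\varepsilon<1/16$, the number of steps needed to reach $G\le\varepsilon$ is bounded by (3). If $t=0$, the term $dK^3G_0$ can be omitted.*

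*Proof.* If the procedure stops, the gap is zero and there is nothing to prove. Otherwise let $L=\log(1/G_k)$ and $\xi=e^{-(1+\kappa)L}$, and let $a$ be the power of two in $(\kappa L/4,\kappa L/2]$. Then $\xi\le e^{-a-L}$. By enlarging $C$, we can make $\kappa L$ exceed any absolute constant.

The gaps decrease, so lemma 5.2 applies with this same $L$ at every iterate $j\ge k$. Along the $j$-th search line, $G(\alpha)$ is convex, and for $0\le\alpha\le2a$ it is within $\xi$ of
$$Q_j(\alpha)=(1-\alpha)^2E_j+e^{-\alpha}s_j.$$
By (10), $\log(1/\lambda_j)\ge L/4\ge2a$, so all powers of two up to $2a$ are candidates in the search.

Suppose, for a contradiction, that $G_{k+4}>e^{-(1+\kappa/8)L}$. Then
$$G_j>e^{7\kappa L/8}\,\xi\qquad\text{for }k\le j\le k+4.\tag{14}$$
If $E_j\le3e^{-a-L}$ for some $k\le j\le k+3$, comparison with the candidate $a$ gives
$$G_{j+1}\le Q_j(a)+\xi\le5a^2e^{-a-L}\le e^{-a/2-L}\le e^{-(1+\kappa/8)L},$$
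which is excluded. Hence
$$E_j>3e^{-a-L}\qquad\text{for }k\le j\le k+3.\tag{15}$$

We next show that $2\le\alpha_j\le a$ for $j=k,k+1,k+2$.

- For $\alpha\le1/2$, we have $Q_j(\alpha)-Q_j(1)\ge G_j/5>2\xi$ by (14). Such a step is worse than the unit step.
- If $\alpha_j=1$, then $E_{j+1}\le\xi$ by lemma 5.2, contrary to (15).
- If $\alpha_j\ge2a$, convexity gives $G(2a)\le G(a)$. But $Q_j(2a)-Q_j(a)\ge E_j-e^{-a}s_j>2\xi$ by (15).

It remains to rule out three consecutive steps in $[2,a]$. At iterate $k$, the chosen $\alpha=\alpha_k$ is at least as good as $2\alpha$. Since $(2\alpha-1)^2\le9(\alpha-1)^2$ for $\alpha\ge2$, this gives
$$(1-e^{-2})\,e^{-\alpha}s_k\le8(\alpha-1)^2E_k+2\xi.$$
By lemma 5.2, $s_{k+1}\le10E_{k+1}+O(\xi)$, with an absolute implied constant.

At iterate $k+1$, the bound $\alpha_{k+1}\ge2$ gives $E_{k+2}\ge E_{k+1}-\xi$ and $s_{k+2}\le e^{-2}s_{k+1}+\xi$. Therefore
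$$s_{k+2}\le2E_{k+2}+O(\xi).$$

At iterate $k+2$, the bound $\alpha_{k+2}\ge2$ and convexity give $G(2)\le G(1)$. Therefore
$$E_{k+2}\le(e^{-1}-e^{-2})s_{k+2}+2\xi\le\tfrac14s_{k+2}+2\xi.$$
The last two displays imply $G_{k+2}=O(\xi)$, which contradicts (14) for large $C$. This proves the first claim.

By theorem 3.3, the gap falls below $\exp(-Cd^2K^2R)$ within $O(dK^3G_0+d^4K^5R)$ steps, or within $O(d^4K^5R)$ steps if $t=0$. From then on, every four steps multiply $\log(1/G)$ by at least $1+1/(256d^2K^2)$. ■

Restricting the search to powers of two is essential to this argument. An exact search gains at least as much in a single step, but it can settle on a compromise between $E$ and $s$ that removes neither. Let $\beta_*\approx0.478$ be the positive root of $\beta^2e^{1+\beta}=1$.

**Proposition 5.4.** *Suppose that the MLE does not exist and $\mathcal M_{\mathcal F}\ne\{0\}$. There is a nonempty open set of starting points from which Newton-Raphson with exact line search satisfies $G_{k+1}/G_k\to\beta_*^2\approx0.228$.*

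*Proof.* We apply lemma 5.2 with $L=\log(1/G)$ and with $R$ computed at an arbitrary fixed reference point. Let $\rho=s/E$ range over a compact subset of $(0,\infty)$. As $G\to0$,
$$G(\alpha)/E=(\alpha-1)^2+\rho e^{-\alpha}+o(1),$$
uniformly in $\rho$ and in bounded $\alpha\ge0$. The limit is strongly convex, with minimizer $1+\beta$, where $\beta=\beta(\rho)$ solves $2\beta e^{1+\beta}=\rho$. By convexity, the exact step exists and equals $1+\beta+o(1)$. It replaces $\rho$ by $2/\beta+o(1)$ and multiplies $G$ by $(\beta^2+2\beta)/(1+\rho)+o(1)$.

The map $\rho\mapsto2/\beta(\rho)$ fixes $\rho_*=2/\beta_*$, where its derivative is $-1/(1+\beta_*)$. It is thus a contraction on a small interval centered at $\rho_*$. If the initial ratio lies in this interval and the initial gap is small enough, all later ratios stay in it. Since $G_k\to0$ by theorem 3.3, we get $\rho_k\to\rho_*$, and the ratio of successive gaps tends to $\beta_*^2$. Such starting points exist: take a small $\delta\ne0$ and move along $v^*$ until $s=\rho_*E$. Nearby points qualify as well. ■

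**Remark.** We have not optimized the powers of $d$ and $K$. Example 3.5 concerns a single step, and we do not know whether the total number of steps must grow like a power of $K$.

## Appendix: Elementary Vectors

**Theorem A.1** (Rockafellar, 1969). *Every vector $w$ in a subspace of dimension $k$ has a conformal decomposition $w=\sum_j\tau_jv^j$ with at most $k$ terms. That is, $\tau_j>0$, each $v^j$ is an elementary vector of the subspace, and $v^j_iw_i>0$ whenever $v_i^j\ne0$.*

The next two facts are standard in the theory of circuit imbalances (see Dadush et al., 2020). We prove them for our definition of $K$.

**Lemma A.2.** *For $J\subseteq\mathcal I$ and $w\in\mathcal M$, there is $\tilde w\in\mathcal M$ with $\tilde w_J=w_J$ and $\|\tilde w\|_\infty\le dK\|w_J\|_\infty$.*

*Proof.* In a conformal decomposition of $w$, delete the terms that vanish on $J$. At most $d$ terms remain, and each has $\tau_j/K\le\|w_J\|_\infty$. ■

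**Lemma A.3.** *An elementary vector of $\mathcal M^\perp$ has at most $d+1$ nonzero coordinates. If $A$ and $t$ are integral, $K$ is at most the largest absolute $d\times d$ minor of $A$.*

*Proof.* Let $y$ be elementary in $\mathcal M^\perp$, with $|y_i|=1$. The other rows in its support are independent, so they extend to a set $S$ of $d$ independent rows. This gives the first claim. Moreover, $y_S^\top=\pm a_i^\top A_S^{-1}$, where $a_i^\top$ is the $i$-th row of $A$.

Now let $v$ be elementary in $\mathcal M$, with $|v_i|=1$. The rows on which it vanishes have rank $d-1$. Choosing $d-1$ independent ones and adding row $i$ gives a set $S$ for which $v$ is, up to sign, a column of $AA_S^{-1}$.

If $A$ and $t$ are integral, Cramer's rule shows that the coordinates of $y$, the coordinates of $v$ and the number $n^\top v$ are integer multiples of the corresponding $1/\det A_S$. ■
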